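\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\Cl}{\operatorname{Cl}}
\begin{document}

\begin{center}
{\bf ON THE SPARSEST MATRICES WITH THE PRINCIPAL MINORS\\ OF A BEZOUT MATRIX}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Fix a monic polynomial $P$ of degree $n\ge3$ with real roots. Consider all $n\times n$ matrices that depend linearly on a polynomial $Q$ of degree less than $n$ and have the same principal minors, counted from the lower right corner, as the Bezout matrix $B(P,Q)$. Airapetyan showed that Newton's triangular matrix of divided differences is one of them. We prove that each of them has at least $n(n+1)/2$ nonzero entries. Only Newton's matrix attains this bound, up to the order of the nodes, a diagonal similarity and an exchange of two corner entries. We also find the exact minimum for symmetric matrices; for distinct roots it is $n^2-2\lfloor n(n-1)/6\rfloor$. A single minor can have a much sparser formula. For distinct roots and $2\le k<n/2$, the sparsest linear matrix of order $n-k$ whose determinant is the minor of that order has $(k+2)n+O(k^2)$ nonzero entries.
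\end{abstract}

\section{Introduction.}

This paper determines how many entries of a Bezout matrix $B(P,Q)$ can be removed without changing its consecutive principal minors. Up to sign these minors are the principal subresultants of $P$ and $Q$, and they decide whether the roots of the two polynomials interlace \cite{kn}. Many determinantal expressions for them are known; see \cite{dg}, and \cite{yy} for general polynomial bases. Airapetyan \cite{air} found that the symmetric matrix $B(P,Q)$ shares these minors with a triangular matrix of divided differences. We show that no matrix of the same order that is linear in $Q$ does better, and we list those that do equally well. We then compute how many more entries are needed to keep the symmetry, and estimate how many can be saved if only one minor is required. The lower bounds rest on a classification of all the matrices in question. An analogous question for companion matrices was answered by Ma and Zhan \cite{mz}; we know of no earlier bound of this kind for the minors of a Bezoutiant. The closest earlier result on uniqueness comes from the divisor class groups of generic Hankel determinantal rings \cite{cmsv}, see Remark \ref{rhankel}.

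\section{Main Results.}

Let $n\ge3$, let the nodes $x_1,\dots,x_n$ be real and not necessarily distinct, and put $P(x)=(x-x_1)\cdots(x-x_n)$. The Bezout matrix $B(P,Q)=\|b_{ij}\|$ is defined by
\[
\frac{P(x)Q(y)-P(y)Q(x)}{x-y}=\sum_{i,j=1}^n b_{ij}x^{i-1}y^{j-1}.
\]
Newton's matrix $\Delta=\|\Delta_{ij}\|_{i,j=1}^n$ consists of generalized divided differences:
\[
\Delta_{ij}=Q[x_{n-i+1},\dots,x_j]\ \text{ for } i+j\ge n+1,\qquad \Delta_{ij}=0\ \text{ for } i+j\le n .
\]
Neither matrix changes when a constant multiple of $P$ is added to $Q$, so we take $\deg Q<n$. Denote by $D_r=D_r(Q)$ the minor of order $r$ in the lower right corner of $B(P,Q)$.

\begin{definition}
A linear matrix is a matrix whose entries are real linear forms in the coefficients of $Q$. These forms may depend on the nodes in any way. An entry is nonzero if it is not the zero form. A model of the Bezoutiant is a linear matrix of order $n$ whose minor of order $r$ in the lower right corner equals $D_r(Q)$ for all $Q$ and all $r=1,\dots,n$.
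\end{definition}

In these terms the main result of \cite{air} reads as follows.

\begin{theorem}[\cite{air}]\label{tair}
For every numbering of the nodes, $\Delta$ is a model.
\end{theorem}

Let $\widetilde\Delta$ be obtained from $\Delta$ by exchanging the corner entries $\Delta_{1n}=Q(x_n)$ and $\Delta_{n1}=Q(x_1)$. This changes neither the determinant nor the smaller minors, so $\widetilde\Delta$ is a model too. Our first result shows that Theorem \ref{tair} cannot be improved by a single entry.

\begin{theorem}\label{tmain}
In every model $M=\|m_{ij}\|$ all entries with $i+j\ge n+1$ are nonzero. Hence $M$ has at least $n(n+1)/2$ nonzero entries. Equality holds if and only if $M=\Lambda\Delta\Lambda^{-1}$ or $M=\Lambda\widetilde\Delta\Lambda^{-1}$ for some numbering of the nodes and some constant nonsingular diagonal matrix $\Lambda$.
\end{theorem}

In general Newton's matrix loses the symmetry of the Bezoutiant. The cost of keeping it depends only on the parities of the multiplicities.

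\begin{theorem}\label{tsym}
Let $s$ be the number of distinct roots of $P$ of odd multiplicity. The least number of nonzero entries of a symmetric model is
\begin{equation}\label{fsym}
\frac{n(n+1)}2+\frac{s(s-1)}2-2\left\lfloor\frac{s(s-1)}6\right\rfloor .
\end{equation}
For distinct nodes it equals $n^2-2\lfloor n(n-1)/6\rfloor$. A model that is symmetric and has the triangular shape of $\Delta$ exists if and only if $s\le1$.
\end{theorem}

Thus, for distinct nodes, about one half of the entries can be removed in general, and about one third if symmetry is required.

\begin{remark}\label{rsign}
The interlacing test of \cite{air} uses only the signs of the minors. For distinct nodes, the lower bounds of Theorems \ref{tmain} and \ref{tsym} remain valid if the minors of $M$ are only required to have the same signs ($+$, $0$ or $-$) as $D_1,\dots,D_n$ for all real $Q$.
\end{remark}

\begin{example}
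Take the nodes $2,4,6$ and $Q(x)=3x^2-21x+33$. This is Example 2 of \cite{air}, with $Q$ reduced modulo $P$. The matrices $\Delta$, $\widetilde\Delta$ and a sparsest symmetric model take the values
\[
\begin{pmatrix}0&0&15\\0&-3&9\\3&-3&3\end{pmatrix},\qquad
\begin{pmatrix}0&0&3\\0&-3&9\\15&-3&3\end{pmatrix},\qquad
\begin{pmatrix}24&0&3\\0&33&9\\3&9&3\end{pmatrix}.
\]
All three have the minors $3,18,135$.
\end{example}

Now let only one minor $D_r$, $r=n-k$, be prescribed. The corresponding block of $\Delta$ has no zero entries if $n\le 2k+1$, and $\binom{n-2k}2$ of them otherwise. For distinct nodes this block turns out to be optimal exactly in the first case.

\begin{theorem}\label{tone}
Suppose that the nodes are distinct, $0\le k\le n-1$ and $r=n-k$. Let $N$ be the least number of nonzero entries of a linear matrix of order $r$ with determinant $D_r$.

(a) One has $N\ge r\min(r,k+1)$, so that $N=r^2$ if $n\le2k+1$. If $n\ge2k+2$, then $N\le r^2-2\binom{n-2k}2$.

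(b) If $k\ge2$ and $n\ge2k+1$, then
\begin{equation}\label{fone}
(k+2)(n-2k)\le N\le(k+2)(n-2k)+\frac54k^2 .
\end{equation}
\end{theorem}

\begin{example}
For $100$ distinct nodes the sparsest model has $5050$ nonzero entries, and the sparsest symmetric model has $6700$. The block of $\Delta$ that gives $D_{98}$ has $5044$ nonzero entries, whereas $384\le N\le389$.
\end{example}

\begin{remark}\label{rsmall}
The condition $k\ge2$ in (b) is necessary. For $k=0$ one has $N=n$. For $k=1$ and even $n$ one has $2n-2\le N\le\frac52n-4$; we do not determine the leading constant in this case.
\end{remark}

The lower bounds are derived from the following classification.

\begin{theorem}\label{tclass}
(a) Every model equals $A_1\Delta A_2$ or $A_1\widetilde\Delta A_2$ for some numbering of the nodes. Here $A_1$ and $A_2$ are constant real nonsingular matrices, $A_1$ is upper triangular and $A_2$ is lower triangular.

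(b) Suppose that the nodes are distinct and $1\le r\le n-2$. Let $B_r$ be the block of order $r$ in the lower right corner of $B(P,Q)$. Every linear matrix of order $r$ with determinant $D_r$ equals $A_1B_rA_2$ with constant nonsingular complex matrices $A_1,A_2$.
\end{theorem}

\begin{remark}\label{rhankel}
If $2r-1\le n$, then $D_r$ is a Hankel determinant in independent variables. In that range part (b) follows from \cite[Theorem 3.1]{cmsv}, by which this hypersurface has a class group of order two. In the range $2r-1>n$, where sparse formulas exist, the Hankel entries satisfy linear relations, and we bound the class group directly. The passage from modules to determinantal representations is standard \cite{eis,kv}.
\end{remark}

\section{Proofs.}

Polynomial identities in real $Q$ hold for complex $Q$, so we work in $R=\C[x]/(P)$. Let $V_j\subset R$, $j\le n$, be the space of polynomials of degree less than $j$. Put $\tau(f)=f[x_1,\dots,x_n]$. This is the coefficient of $x^{n-1}$ in the remainder of $f$ modulo $P$. The pairing $\tau(fg)$ on $R$ is nondegenerate, and $\perp$ refers to it.

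Each linear form in $Q$ is $Q\mapsto\tau(mQ)$ for a unique $m\in R$, and we identify the form with $m$. For example, if $y$ is a node, then $Q(y)$ corresponds to $e_y=P/(x-y)$. Note that $fe_y=f(y)e_y$ in $R$.

From now on rows and columns are numbered $0,1,2,\dots$ starting from the lower right corner, and $M(a,b)\in R$ denotes an entry of $M$. Then
\[
\Delta(a,b)=\varphi_a\psi_b,\qquad \varphi_a=\prod_{i\le a}(x-x_i),\quad \psi_b=\prod_{i>n-b}(x-x_i).
\]
Since $\varphi_a$ and $\psi_a$ are monic of degree $a$, Theorem \ref{tair} is equivalent to the classical Hankel formula (see \cite{kn})
\[
D_r(Q)=\det H_r(Q),\qquad H_r(Q)=\|\tau(x^{a+b}Q)\|_{a,b=0}^{r-1}.
\]
It follows that $\|f_ag_b\|$ is a model whenever the real polynomials $f_a,g_a$ satisfy
\begin{equation}\label{graded}
\deg f_a=\deg g_a=a,\qquad f_ag_a\ \text{ is monic}.
\end{equation}
No $D_r$ vanishes identically, because $D_r(x^{n-r})=\pm1$.

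\medskip
{\bf The kernel of $H_r$.} Fix $r$ with $1\le r\le n-1$, and identify $\xi\in V_r$ with its column of coefficients. Then $H_r(Q)\xi=0$ if and only if $Q\perp\xi V_r$. Put
\[
\Omega=\{\xi\in V_r\setminus\{0\}:\ \deg\gcd(\xi,P)\le1\},\qquad
Y=\{(\xi,Q):\ \xi\in\Omega,\ Q\perp\xi V_r\}.
\]
For $\xi\in\Omega$, multiplication by $\xi$ is an injective map $V_{n-1}\to R$. Hence $Y$ is a vector bundle of rank $n-r$ over $\Omega$, and so it is irreducible. Since $H_r$ is symmetric, its adjugate satisfies
\begin{equation}\label{gamma}
\adj H_r(Q)=\gamma(\xi,Q)\,\xi\xi^T\quad\text{on }Y .
\end{equation}
The function $\gamma$ is regular on $Y$ and homogeneous of degree $-2$ in $\xi$. It is nonzero exactly where $H_r(Q)$ has rank $r-1$. This is the case at $\xi=1$, $Q=x^{n-r-1}$, where the entries of $H_r$ are $0$ for $a+b<r$ and $1$ for $a+b=r$. Thus $\gamma\not\equiv0$.

\begin{lemma}\label{lmult}
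Let $j\le n-1$, and let $w:V_r\to R$ be a linear map with $w(\xi)\in\xi V_j$ for all $\xi$ in a dense subset of $\Omega$. Then $w(\xi)=g\xi$ for a fixed $g\in V_j$.
\end{lemma}

{\it Proof.} The spaces $\xi V_j$ form a subbundle of $\Omega\times R$. Hence $w(\xi)=\xi g_\xi$ on all of $\Omega$, with a unique $g_\xi\in V_j$. By Cramer's rule the coefficients of $g_\xi$ are regular on $\Omega$, and they are homogeneous of degree zero. So they are rational functions on the projective space $\mathbb P(V_r)$, regular away from the multiples of the quadratic divisors of $P$. These multiples form a set that is empty or has codimension two. Therefore the coefficients have no poles and are constant. \hfill$\Box$

\medskip
The next lemma lists all the ways of passing from one minor to the next.

\begin{lemma}\label{lborder}
Let $u,v:V_r\to R$ be linear maps and $z\in R$. Border $H_r=\|x^{a+b}\|$ with the column $u(x^a)$, the row $v(x^b)$ and the corner entry $z$. If the resulting determinant is $D_{r+1}$, then one of the following holds.

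(A) $u(\xi)=g\xi$, $v(\xi)=f\xi$ and $z=fg$, where $\deg f=\deg g=r$ and $fg$ is monic.

(B) $r=n-1$, and for some nodes $y\ne y'$, some $c\neq0$ and some $f,g\in V_{n-1}$,
\begin{equation}\label{twist}
u(\xi)=c\,\xi(y)e_{y'}+g\xi,\qquad v(\xi)=c^{-1}\xi(y')e_y+f\xi .
\end{equation}

In both cases $u(1)\ne0$ and $v(1)\ne0$. If $u=v$, then (A) holds.
\end{lemma}

{\it Proof.} On $Y$ we have $D_r=0$, so by (\ref{gamma}) the bordered determinant equals $-\gamma\,\tau(Qu(\xi))\,\tau(Qv(\xi))$. The same computation applies to $H_{r+1}$. As $Y$ is irreducible, $\gamma$ can be cancelled, and
\begin{equation}\label{key}
\tau(Qu(\xi))\,\tau(Qv(\xi))=\tau(Qx^r\xi)^2\quad\text{on }Y .
\end{equation}

{\bf The first case: $r\le n-2$.} Fix $\xi\in\Omega$. Multiplication by $\xi$ is injective on $V_{r+1}$, so $\tau(Qx^r\xi)$ is a nonzero linear form on $(\xi V_r)^\perp$. By (\ref{key}) both factors on the left are proportional to it on this space. This means that $u(\xi),v(\xi)\in\xi V_{r+1}$. By Lemma \ref{lmult}, $u(\xi)=g\xi$ and $v(\xi)=f\xi$ with $f,g\in V_{r+1}$. By (\ref{key}) the coefficients of $x^r$ in $f$ and $g$ have product $1$. The corner entry $fg$ gives the determinant $D_{r+1}$, and no other does, since $D_r\not\equiv0$. So (A) holds.

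{\bf The second case: $r=n-1$.} If $\xi\in V_r$ is invertible in $R$, then $(\xi,\xi^{-1})\in Y$. Put
\[
\Phi(\xi)=\tau(\xi^{-1}u(\xi)),\qquad \Psi(\xi)=\tau(\xi^{-1}v(\xi)).
\]
Then (\ref{key}) gives $\Phi\Psi=1$. Both functions are rational and homogeneous of degree zero. Their denominators are products of the linear forms $\xi(y)$, where $y$ runs over the distinct nodes. Therefore
\[
\Phi(\xi)=c\prod_y\xi(y)^{\nu_y},\qquad c\ne0,\quad \nu_y\in\mathbb Z,\quad \sum_y\nu_y=0 .
\]

Let $\nu$ be the sum of the positive exponents, and suppose that $\nu>0$. One of the nonempty sets $\{y:\nu_y>0\}$, $\{y:\nu_y<0\}$ has total multiplicity at most $\lfloor n/2\rfloor\le n-2$. Let $q$ be the factor of $P$ formed by the nodes of that set with their full multiplicities, and put $\xi_t=q+t\in V_{n-1}$. The element $\xi_t^{-1}$ equals $1/t$ modulo $q$, and it stays bounded modulo $P/q$ as $t\to0$. Since $q$ and $P/q$ are coprime, both $\Phi(\xi_t)$ and $\Psi(\xi_t)$ are $O(1/|t|)$. But one of them has a pole of order $\nu$ at $t=0$. Hence $\nu\le1$.

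Thus $\Phi(\xi)=c\,\xi(y)/\xi(y')$, where possibly $y=y'$. The linear map $w(\xi)=u(\xi)-c\,\xi(y)e_{y'}$ satisfies $\tau(\xi^{-1}w(\xi))=0$, that is, $w(\xi)\in\xi V_{n-1}$, for all invertible $\xi$. Lemma \ref{lmult} gives the first formula in (\ref{twist}), and the second is obtained in the same way.

If $y\neq y'$, this is (B), and $u(1)$, $v(1)$ have degree $n-1$. If $y=y'$, then $\xi(y)e_y=\xi e_y$. So (A) holds with $g+ce_y$ and $f+c^{-1}e_y$ in place of $g$ and $f$, and $z$ is determined as before. Finally, if $u=v$, then $\Phi^2=1$. In this case $\Phi$ is constant and we may take $y=y'$. \hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{tclass}(a).} Let $M$ be a model. Since $M(0,0)=1$, put $f_0=g_0=1$. Suppose that $M(a,b)=f_ag_b$ for $a,b<r$, with real polynomials satisfying (\ref{graded}). Define linear maps by $u(f_a)=M(a,r)$ and $v(g_b)=M(r,b)$. By (\ref{graded}), passing from the bases $(f_a)$, $(g_b)$ of $V_r$ to monomials does not change the minor of order $r+1$. So Lemma \ref{lborder} applies. In case (A) we continue with the real polynomials $g_r=u(1)$ and $f_r=v(1)$. By induction,
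\begin{equation}\label{struct}
M(a,b)=f_ag_b\quad(a,b\le n-2),\qquad M(0,n-1)\ne0,\quad M(n-1,0)\ne0 .
\end{equation}
If (A) holds at the last step, then $M=\|f_ag_b\|$, and triangular changes of the two bases turn $M$ into $\Delta$.

If (B) holds at the last step, then $c=\tau(u(1))$ is real, and so are $f$ and $g$. Number the nodes so that $x_1=y$ and $x_n=y'$. Remove the terms $g\xi$ and $f\xi$ in (\ref{twist}) by subtracting combinations of the other columns and rows from column $n-1$ and row $n-1$. Divide this column by $c$ and multiply this row by $c$. Then pass to the bases $(\varphi_a)$ and $(\psi_b)$ of $V_{n-1}$. The column now has the entries $\varphi_a(x_1)e_{x_n}$, and the row has the entries $\psi_b(x_n)e_{x_1}$. So the matrix agrees with $\widetilde\Delta$ except possibly at $(n-1,n-1)$. It agrees there as well, since both determinants equal $D_n$. \hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{tmain}.} The positions with $i+j\ge n+1$ are those with $a+b\le n-1$. A nonzero polynomial of degree less than $n$ is nonzero in $R$, so these entries are nonzero by (\ref{struct}).

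Suppose that all other entries vanish, and write $\sim$ for equality up to a nonzero constant factor. Up to sign, the product of the antidiagonal entries is $D_n=\pm Q(x_1)\cdots Q(x_n)$. Hence $M(a,n-1-a)\sim e_{y_a}$ for a rearrangement $y_0,\dots,y_{n-1}$ of the nodes. Comparing degrees in (\ref{struct}), we obtain the following relations between polynomials:
\[
f_ag_{n-1-a}\sim \frac P{x-y_a}\quad(1\le a\le n-2),\qquad
f_{a+1}g_{n-1-a}\sim P\quad(1\le a\le n-3).
\]
Therefore $f_{a+1}\sim(x-y_a)f_a$ for $1\le a\le n-3$, and
\[
P\sim f_1g_1(x-y_1)\cdots(x-y_{n-2}).
\]
Let $x_1$ be the root of $f_1$, let $x_n$ be the root of $g_1$, and let $x_{a+1}=y_a$ for $1\le a\le n-2$. With this numbering $f_a\sim\varphi_a$ and $g_a\sim\psi_a$ for $a\le n-2$. The pair $(y_0,y_{n-1})$ is $(x_1,x_n)$ or $(x_n,x_1)$. So $M$ equals $\Lambda\Delta\Lambda'$ or $\Lambda\widetilde\Delta\Lambda'$ with diagonal $\Lambda,\Lambda'$, and equality of the minors forces $\Lambda'=\Lambda^{-1}$. The converse is clear. \hfill$\Box$

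\medskip
{\bf Proof of Theorem \ref{tsym}.} If $M$ is a symmetric model, then $u=v$ at each step of the induction above. Hence $M=\|f_af_b\|$ with $\deg f_a=a$. Write $P=T^2S$, where $T$ and $S$ are monic and $S$ is squarefree of degree $s$. Put $h=\deg T$, so that $n=2h+s$. Let
\[
E=\{(i,j):\ i,j\ge1,\ i+j\le s\},
\]
and attach to $(i,j)\in E$ the position $(a,b)=(h+s-i,\,h+s-j)$. These $s(s-1)/2$ positions are exactly those with $a,b<h+s$ and $a+b\ge n$. None of them was counted in Theorem \ref{tmain}.

For the lower bound, suppose that $f_af_b$, $f_bf_c$ and $f_cf_a$ are all divisible by $P$. At a root of $P$ of multiplicity $\mu$, the product $f_af_bf_c$ then vanishes to order at least $\lceil3\mu/2\rceil$. Summing over the roots gives
\begin{equation}\label{triple}
a+b+c\ge3h+2s .
\end{equation}
The set $E$ splits into cyclic orbits $\{(i,j),(j,l),(l,i)\}$ with $i+j+l=s+1$. For each orbit the corresponding indices satisfy $a+b+c=3h+2s-1$. By (\ref{triple}), each orbit contains a nonzero entry. So $E$ contains at most $s(s-1)/3$ zeros.

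The diagonal positions of $E$ are nonzero, since $P\mid f_a^2$ implies $TS\mid f_a$ and hence $a\ge h+s$. By symmetry the number of zeros in $E$ is even, so it is at most $2\lfloor s(s-1)/6\rfloor$. Together with Theorem \ref{tmain}, this shows that $M$ has at least (\ref{fsym}) nonzero entries.

For the construction, order the linear factors of $T$ and of $S$, and put $t=\lfloor s/3\rfloor$. Let $T_a$ be the product of the first $a$ factors of $T$. Let $S_i$ be the product of the first $i$ factors of $S$ if $i\le t$, and of the last $i$ factors if $i>t$. Put
\[
f_a=\begin{cases}T_a,&0\le a<h,\\ TS/S_{h+s-a},&h\le a<h+s,\\ P/T_{n-a},&h+s\le a<n.\end{cases}
\]
By (\ref{graded}), $\|f_af_b\|$ is a symmetric model. If $a\ge h+s$ and $a+b\ge n$, then $T_{n-a}\mid f_b$, so the entry $(a,b)$ vanishes. Thus all positions with $a+b\ge n$ outside $E$ are zero.

The entry attached to $(i,j)\in E$ is $PS/(S_iS_j)$. It vanishes when $S_i$ and $S_j$ are coprime, which holds if $i\le t<j$ or $j\le t<i$. The number of such pairs is
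\[
2\sum_{i=1}^t(s-t-i)=\frac{s(s-1)-(s-3t)(s-3t-1)}3=2\left\lfloor\frac{s(s-1)}6\right\rfloor .
\]
So the bound (\ref{fsym}) is attained. It equals $n(n+1)/2$ exactly when $s\le1$, which gives the last assertion. \hfill$\Box$

\medskip
In the rest of the paper the nodes are distinct. The numbers $w_p=Q(x_p)/P'(x_p)$ are coordinates of $Q$, and $\tau(fQ)=\sum_pw_pf(x_p)$. The Cauchy--Binet formula gives the known expansion (\cite[Theorem 1]{air})
\begin{equation}\label{cb}
D_r=\sum_{|I|=r}\ \prod_{p\in I}w_p\prod_{p,q\in I,\ p<q}(x_p-x_q)^2 .
\end{equation}
It shows that $D_r$ is irreducible for $r\le n-1$. Indeed, two nonconstant factors would be homogeneous and would involve disjoint sets of variables. All monomials of $D_r$ would then have the same degree in the first set. This is impossible, since all $r$-element sets $I$ occur in (\ref{cb}).

\medskip
{\bf Proof of Remark \ref{rsign}.} The polynomial $D_n$ is a product of distinct real linear forms. For $r<n$ the polynomial $D_r$ is irreducible and has degree one in $w_1$. In both cases the real zeros of $D_r$ are Zariski dense among its complex zeros. So a form of degree $r$ with the same signs as $D_r$ is a positive multiple of $D_r$. It follows that $\Lambda M\Lambda$ is a model for a suitable real diagonal $\Lambda$. \hfill$\Box$

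\medskip
{\bf Proof of Theorem \ref{tclass}(b).} The case $r=1$ is trivial, so let $r\ge2$ and $k=n-r\ge2$. Let $X\subset\C^n$ be the irreducible hypersurface $D_r=0$. We first show that $X$ is normal and that its class group has at most two elements.

The variety $Z=\{([\xi],Q)\in\mathbb P(V_r)\times\C^n: Q\perp\xi V_r\}$ projects onto $X$. If $\xi$ vanishes at exactly $j$ nodes, then $\dim\xi V_r=\min(r,n-j)$. So the part of $Z$ lying over such $\xi$ has dimension
\[
(r-1-j)+\max(k,j)=n-1-\min(j,k).
\]
The part with $j\le1$ is an irreducible vector bundle $Y'$ of dimension $n-1$, obtained from $Y$ by projectivizing $\xi$. Since $k\ge2$, the remaining part $Z'$ has dimension at most $n-3$.

Over the set where $H_r$ has rank at most $r-2$, the fibres of $Z\to X$ have positive dimension. They lie in $Z'\cup\{\gamma=0\}$, which has dimension at most $n-2$. So that set has dimension at most $n-3$. Remove it and the image of $Z'$ from $X$. We obtain an open set $X^\circ$ whose complement has codimension at least two in $X$.

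The projection $Y'\setminus\{\gamma=0\}\to X^\circ$ is an isomorphism, because (\ref{gamma}) recovers $[\xi]$ from a nonzero column of $\adj H_r(Q)$. Hence $X^\circ$ is smooth, and the hypersurface $X$ is normal \cite[II.8.23]{har}. Moreover, $\Cl(X)=\Cl(X^\circ)$ is a quotient of $\Cl(Y')$ \cite[II.6.5]{har}. Since $Y'$ is a vector bundle over an open subset of $\mathbb P(V_r)$, the group $\Cl(Y')$ is generated by the pullback of $\mathcal O(1)$ \cite[Proposition 1.9]{ful}. On $X^\circ$, $\gamma$ is a nowhere vanishing section of the pullback of $\mathcal O(-2)$. Therefore $|\Cl(X)|\le2$.

Now let $M$ be a linear matrix of order $r$ with determinant $D_r$. Its cokernel over $\C[w_1,\dots,w_n]$ is annihilated by $D_r$ and has projective dimension one. So it is a maximal Cohen--Macaulay module over $\C[X]$. It has rank one because $\det M$ is irreducible, and it is reflexive because $X$ is normal \cite[Proposition 1.4.1]{bh}. It is not free, since it needs $r\ge2$ generators at the origin.

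Isomorphism classes of reflexive modules of rank one correspond to the elements of $\Cl(X)$. Hence the cokernels of $M$ and $H_r$ are isomorphic. An isomorphism lifts to an identity $A(w)M=H_rA'(w)$ with polynomial matrices $A,A'$, where $A(0)$ is nonsingular. The linear terms give $A(0)M=H_rA'(0)$, and taking determinants shows that $A'(0)$ is nonsingular. The same applies to $B_r$, and the assertion follows. \hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{tone}: the lower bounds.} For $k=0$, every row must contain a nonzero entry. For $k=1$, every row must contain two, since $D_{n-1}$ is irreducible of degree at least two.

Let $k\ge2$. By Theorem \ref{tclass}(b), every matrix under consideration is $\|f_ag_b\|$ for two bases $(f_a)$, $(g_b)$ of $V_r$. It suffices to bound the number of nonzero entries for all pairs of complex bases. Put
\[
F_p=\{a:f_a(x_p)\ne0\},\qquad G_p=\{b:g_b(x_p)\ne0\},\qquad p=1,\dots,n .
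\]
The nonzero entries fill the set $\bigcup_pF_p\times G_p$. We use two facts, each of which also holds for the sets $G_p$.

\begin{itemize}
\item Every index $a$ lies in at least $k+1$ of the sets $F_p$, since $f_a$ has at most $r-1$ roots.
\item Any $r$ of the sets $F_p$ have distinct representatives, since the corresponding determinant $|f_a(x_p)|$ is nonzero.
\end{itemize}

Let $d_a$ be the number of nonzero entries in row $a$. These entries occupy the union of at least $k+1$ of the sets $G_p$. Hence $d_a\ge\min(r,k+1)$, which proves the lower bound in (a).

Now let $r\ge k+1$. Denote by $\alpha$ the number of $p$ with $|F_p|=1$, and by $\beta$ the number of $p$ with $|G_p|=1$. Among the pairs of bases with the fewest nonzero entries, choose one with the largest $\alpha+\beta$. After exchanging the bases we may assume that $\beta\ge\alpha$. Call a row $a$ special if $F_q=\{a\}$ for some $q$. There are at most $\alpha$ special rows. We claim that
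\begin{equation}\label{claim}
d_a\ge|G_p|+1\quad\text{if }a\in F_p\text{ and }a\text{ is not special}.
\end{equation}

Suppose not. Then the nonzero entries of row $a$ occupy exactly the columns $G_p$. Replace $f_{a'}$ by $f_{a'}-f_a\,f_{a'}(x_p)/f_a(x_p)$ for every $a'\in F_p\setminus\{a\}$. No new nonzero entries appear, because each such row $a'$ was already nonzero in all the columns $G_p$. The set $F_p$ becomes $\{a\}$, and it was not a singleton before. Every singleton $F_q$ is unchanged, because $a\notin F_q$. So $\alpha$ increases while $\beta$ stays the same. This contradiction proves (\ref{claim}).

Let $J$ consist of $r$ indices $p$ with the largest values of $|G_p|$. Then
\[
\sum_{p\in J}|G_p|\ge\frac rn\,(k+1)r\ge(k+1)(r-k).
\]
Choose distinct representatives $a(p)\in F_p$, $p\in J$; they run over all rows. Put $\delta_p=d_{a(p)}-|G_p|\ge0$. By (\ref{claim}), $\delta_p=0$ for at most $\alpha$ indices. At least $\beta-k$ indices $p\in J$ have $|G_p|=1$, and for them $\delta_p\ge k\ge2$. Therefore $\sum_{p\in J}\delta_p\ge r-\alpha+(\beta-k)\ge r-k$, and
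\[
\sum_ad_a=\sum_{p\in J}(|G_p|+\delta_p)\ge(k+2)(r-k)=(k+2)(n-2k).
\]

\medskip
{\bf Proof of Theorem \ref{tone}: the constructions.} For any two real bases of $V_r$, the determinant of $\|f_ag_b\|$ is a nonzero multiple of $D_r$. It becomes $D_r$ after one row is rescaled. For $I\subset\{1,\dots,n\}$ with $|I|=k+1$ put
\[
\pi_I=\prod_{p\notin I}(x-x_p)\in V_r .
\]
Then $\pi_I\pi_{I'}=0$ in $R$ if and only if $I\cap I'=\emptyset$.

The polynomials $\pi_{\{a+1,\dots,a+k+1\}}$, $0\le a<r$, form a basis, since their values at $x_1,\dots,x_r$ form a nonsingular triangular matrix. Use this basis for both rows and columns. The entries with $|a-b|>k$ vanish, and for $n\ge 2k+2$ there are $2\binom{n-2k}2$ of them. This completes (a).

For (b), let $V(W)$ be the space of polynomials in $V_r$ that vanish at $x_p$ for all $p\notin W$. If $|W|>k$, its dimension is $|W|-k$. Every $k$-element set $K\subset W$ gives a Lagrange basis of it,
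\[
\mathcal L(W,K)=\{\pi_{K\cup\{p\}}:\ p\in W\setminus K\}.
\]
Choose disjoint $k$-element sets $C,C'\subset\{1,\dots,n\}$. Split the other $n-2k$ indices into blocks of size $k$ and at most one smaller block.

For the rows, start with the basis $\mathcal L(\{1,\dots,n\},C)$ of $V_r$. For each block $I$, replace its part $\mathcal L(I\cup C,C)$ by $\mathcal L(I\cup C,K)$, where $|K|=k$ and $I\subset K\subset I\cup C$. The two parts span the same space, so the result is again a basis. The $k$ polynomials $\pi_{C\cup\{p\}}$, $p\in C'$, are not replaced; call them border rows. Construct the columns in the same way, with $C$ and $C'$ exchanged.

A row belonging to a block $I$ of size $\mu$ is nonzero at the nodes of $I$ and at $k+1-\mu$ nodes of $C$. So it has $\mu$ nonzero entries in the columns of the same block, $k+1-\mu$ in the border columns, and no others. The same count holds for columns. The border rows and border columns meet in $k^2$ entries. The total is
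\[
k^2+\sum_{\text{blocks}}\bigl(\mu^2+2\mu(k+1-\mu)\bigr)
=k^2+(k+2)(n-2k)+\sum_{\text{blocks}}\mu(k-\mu).
\]
The last sum has at most one nonzero term, which does not exceed $k^2/4$. This proves (\ref{fone}). \hfill$\Box$

\medskip
{\bf Proof of Remark \ref{rsmall}.} The case $k=0$ and the lower bound for $k=1$ are contained in Theorem \ref{tone}(a). Let $k=1$ and $n=2m$. For the rows take $\pi_I$ with $I=\{i,m+i\}$, $1\le i\le m$, and $I=\{i,i+1\}$, $1\le i<m$. For the columns take $I=\{i,m+i\}$, $1\le i\le m$, and $I=\{m+i,m+i+1\}$, $1\le i<m$. Each family is the edge set of a tree, and removing leaves one at a time shows that the corresponding polynomials are independent. The number of intersecting pairs is $m+4(m-1)=\frac52n-4$. For $n\ge6$ this is less than the left side $3(n-2)$ of (\ref{fone}). \hfill$\Box$

\end{document}
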